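# A Converse of the Adamjan–Arov–Krein Theorem up to Constant Factors for Standard and Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every choice of Hilbert norms for past inputs and future outputs defines Gramians, singular values and an error norm for model reduction. In this paper, all admissible choices are determined for which the best stable approximation of order $r$ has an error of at most a fixed multiple of the $(r+1)$-st singular value. The bound is required for all $r$ and all stable complex systems with two inputs and two outputs. Admissible norms are the same on all input channels, and on all output channels, and are finite on a class of smooth decaying signals. For proper systems, the bound holds exactly if the Gramians are uniformly equivalent to the classical ones with scalar analytic weights. If polynomial parts of degree one are included, they must in addition decouple from the proper part. If degree two is included, no admissible choice works.

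## 1 Introduction

Models of circuits, incompressible flows and constrained mechanical structures are commonly given as descriptor systems

$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t). \tag{1}$$

Throughout this paper, the matrices may be complex and the system is stable, i.e., the pencil $\lambda E-A$ is regular with all finite eigenvalues in the open left half-plane. The transfer function splits into a strictly proper and a polynomial part,

$$G(s)=C(sE-A)^{-1}B+D=G_{sp}(s)+M_0+M_1s+\dots+M_ds^d .$$

Model reduction asks for a stable system of small order $r$ that is close to $G$. Here, the order is the McMillan degree, with poles at infinity counted.

Once Hilbert norms for past inputs and future outputs are fixed, the Hankel operator of (1) has singular values $\varsigma_1\ge\varsigma_2\ge\cdots$. In the induced norm, no model of order $r$ has an error below $\varsigma_{r+1}$. For the $\mathcal L_2$-norm and proper systems, this bound is attained, as shown by Adamjan, Arov and Krein [2] and, for several inputs and outputs, by Glover [8]. The same holds with the frequency weights of Latham and Anderson [11]. Other Gramians are in use as well, e.g., the frequency-weighted ones of Enns [6] and time-weighted ones [1].

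Benner and Werner [4] compute Hankel-norm approximations of descriptor systems, building on [5, 15]. In their method, the polynomial part is separated from the rest and left unreduced. Since the inputs of a descriptor system lie in a Sobolev space, one may hope that other signal norms give a single list of singular values that governs both parts. Equality with $\varsigma_{r+1}$ would not be needed for this, as a constant factor would serve equally well. This raises the question for which norms such a bound exists.

Several related results are known. Treil and Volberg [17] express singular values on certain weighted spaces by restrictions to shift-invariant subspaces; see also [3]. Such restrictions do not by themselves give reduced-order models. Many weighted Hankel operators belong to the same Schatten classes as the classical one [13, Chapter 6], but this concerns decay rates rather than individual orders. Kwon and Treil [10] recognize the Hardy space, up to similarity, from the size of the reproducing kernel when the shift is a contraction. They also show that this fails without contractivity. We are not aware of an earlier converse of the Adamjan–Arov–Krein theorem that allows a constant factor.

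The paper makes two contributions, both for the admissible norms of Definition 1 and for constants independent of the system and of $r$.

1. For proper systems, a bound $K\varsigma_{r+1}$ for two inputs and two outputs forces both signal spaces to be weighted Hardy spaces, with distortion polynomial in $K$ (Theorem 1). No Lyapunov inequality and no time invariance of the norms is assumed.
2. For improper systems, such a bound requires $d\le1$ and a norm that decouples $M_1$ from $G_{sp}$ (Theorem 2). In this sense, the separation made in [4] cannot be avoided.

Section 2 introduces the setting. The main results are given in Section 3 and applied to several Gramians in Section 4. Section 5 concludes the paper, and the proof of Theorem 1 is completed in the Appendix.

## 2 Mathematical Basics

The map $z=(\lambda+1)/(\lambda-1)$ sends the left half-plane to the unit disk $\mathbb D$ and infinity to $1$. With $T=(A-E)^{-1}(A+E)$, define the matrix-valued functional

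$$\Lambda(h)=C(I-T)h(T)(A-E)^{-1}B .$$

Then $G(s)=G(1)+\Lambda\big((w-z)^{-1}\big)$ for $w=(s+1)/(s-1)$. Hence, modulo constants, the stable systems with polynomial part of degree at most $d$ correspond to the set $\mathcal S_d$ of finite sums

$$\Lambda(h)=\sum_{a\in\mathbb D}\sum_{j\ge0}R_{a,j}h^{(j)}(a)+\sum_{0\le j<d}R_{1,j}h^{(j)}(1)$$

with matrix coefficients. For example, $M_1s$ corresponds to $2M_1h(1)$. The *Hankel form* of $\Lambda$ is

$$\Lambda[f,g]=\sum_{i,j}\Lambda_{ij}(g_if_j).$$

Its rank on vector polynomials is the order $\deg\Lambda$ of the system.

Let $\mathcal H_d=\mathrm{Hol}(\mathbb D)\times\mathbb C^d$, with locally uniform convergence in the first factor. The last $d$ components of $f\in\mathcal H_d$ are written $f(1),\dots,f^{(d-1)}(1)$ and are multiplied by the Leibniz rule. They need not be limits of the holomorphic component. The space $\mathcal A$ of functions holomorphic near $\overline{\mathbb D}$ is embedded in $\mathcal H_d$ in the natural way.

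**Definition 1.** A Hilbert space $X$ is *$d$-admissible* if $\mathcal A\subset X\subset\mathcal H_d$ and the second inclusion is continuous.

In the time domain, a past input $u$ corresponds to

$$f(z)=\frac{1-\lambda}{\sqrt2}\int_0^\infty e^{\lambda t}u(-t)\,dt. \tag{2}$$

This identifies $\mathcal L_2$ with the Hardy space $H^2$, and the Laguerre functions with the monomials. Through the expansion of (2) at $\lambda=\infty$, the components at $1$ encode $u(0),\dots,u^{(d-1)}(0)$. Admissibility thus means that all systems in $\mathcal S_d$ have finite Gramians and that Laguerre series with geometrically decaying coefficients have finite norm. Outputs are measured by duality with a second admissible space $Y$.

**Definition 2.** For $\Lambda\in\mathcal S_d$ of size $p\times m$, the norm and the singular values of its Hankel form on $X^m\times Y^p$ are denoted by $\|\Lambda\|$ and $\varsigma_j(\Lambda)$.

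Equivalently, let $\Lambda(h)=\hat Ch(\hat T)\hat B$ be a minimal realization, and let $(e_i)$, $(e_i')$ be orthonormal bases of $X$, $Y$. Then the nonzero $\varsigma_j^2$ are the eigenvalues of the product of the Gramians

$$\sum_i e_i(\hat T)\hat B\hat B^*e_i(\hat T)^*\quad\text{and}\quad\sum_i e_i'(\hat T)^*\hat C^*\hat Ce_i'(\hat T).$$

For $d=0$ and $X=Y=H^2$, one obtains the classical Hankel singular values and the Hankel norm $\|\Lambda\|_H$.

**Definition 3.** Let $K\ge1$. A pair $(X,Y)$ of $d$-admissible spaces is *$K$-optimal* if

$$\inf\{\|\Lambda-\Lambda'\|:\Lambda'\in\mathcal S_d,\ \deg\Lambda'\le r\}\le K\varsigma_{r+1}(\Lambda) \tag{3}$$

for all $r\ge0$ and all $\Lambda\in\mathcal S_d$ of size $2\times2$. It is *quasi-optimal* if it is $K$-optimal for some $K$.

By transposition, this property is symmetric in $X$ and $Y$. Applied to $\mathrm{diag}(\Lambda,0)$, it also gives (3) for scalar systems.

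Standard facts on Hardy spaces are taken from [7]. Integrals over the unit circle $\mathbb T$ use normalized arc length, and $\|\cdot\|_p$ is the $H^p$-norm. In addition, two theorems are needed.

* **Hankel-norm approximation** [2, 8]. For $d=0$ and $X=Y=H^2$, the bound (3) holds with $K=1$ for systems of every size.
* **Corona theorem** [14, 16]; see also [12, Appendix 3]. If countably many holomorphic functions satisfy $0<\delta^2\le\sum_j|\varphi_j|^2\le1$ on $\mathbb D$, then there are holomorphic $\xi_j$ with $\sum_j\varphi_j\xi_j=1$ and $(\sum_j|\xi_j|^2)^{1/2}\le c\,\delta^{-4}$.

Here and below, $c$ denotes absolute constants.

## 3 Quasi-Optimal Gramians

### 3.1 Characterization for Standard Systems

**Theorem 1.** *Let $(X,Y)$ be a $K$-optimal pair of $0$-admissible spaces. Then there are zero-free holomorphic functions $\alpha,\beta$ on $\mathbb D$ such that $X=\alpha^{-1}H^2$, $Y=\beta^{-1}H^2$ and*

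$$\gamma^{-1}\|\alpha f\|_2\le\|f\|_X\le\gamma\|\alpha f\|_2,\qquad \gamma^{-1}\|\beta g\|_2\le\|g\|_Y\le\gamma\|\beta g\|_2, \tag{4}$$

*with $\gamma\le cK^{35}$. Conversely, every pair of this form satisfies (3) with $K=\gamma^4$ for systems of every size.*

*Proof.* See the Appendix. ∎

Thus, for all realizations at once, the Gramians agree up to a factor $\gamma^2$ in the semidefinite order with the classical Gramians of $(\hat T,\alpha(\hat T)^{-1}\hat B,\hat C\beta(\hat T)^{-1})$. These are Gramians of Latham–Anderson type.

Multiplying $X$ by a zero-free function, and transporting its norm, only induces an order-preserving bijection of $\mathcal S_0$. Therefore, Theorem 1 also applies if each of $X$ and $Y$ merely contains a zero-free multiple of $\mathcal A$.

### 3.2 Exchanging Zeros Between Inputs and Outputs

In this subsection, $d$ is arbitrary and $(X,Y)$ is $K$-optimal. For a finite multiset $Z$ in $\mathbb D$, let $b_Z$ be a Blaschke product with zeros $Z$. Let $X_Z$ be the subspace of $X$ that vanishes on $Z$, with multiplicities. For scalar $\Lambda$, the norm of the Hankel form on $X_Z\times Y_W$ is denoted by $\|\Lambda\|_{Z,W}$.

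**Lemma 1.** *If $Z+W=Z'+W'$, then $\|\Lambda\|_{Z',W'}\le K\|\Lambda\|_{Z,W}$ for every scalar $\Lambda\in\mathcal S_d$.*

*Proof.* Let $p,q$ be the monic polynomials with zeros $Z,W$. We may assume $r=|Z|+|W|\ge1$. Let $U(h)$ and $V(h)$ be the sums of the residues of $h/p$ and $h/q$ in $\mathbb D$, and put

$$\Theta=\begin{bmatrix}0&V\\U&0\end{bmatrix},\qquad \Lambda_t=\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix}+t\Theta .$$

The form of $\Theta$ has rank $r$, right kernel $X_Z\times X_W$ and left kernel $Y_W\times Y_Z$. With respect to these kernels and their orthogonal complements, $\Lambda_t$ has the block matrix

$$\begin{bmatrix}tS+L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix},$$

where $S$ is invertible of size $r$ and $\|L_{22}\|=\|\Lambda\|_{Z,W}$. Replacing $L_{22}$ by $L_{21}(tS+L_{11})^{-1}L_{12}$ gives rank $r$. Hence $\varsigma_{r+1}(\Lambda_t)\le\|\Lambda\|_{Z,W}+O(1/t)$. By (3), there are $\Lambda_t'$ of order at most $r$ with

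$$\limsup_{t\to\infty}\|\Lambda_t-\Lambda_t'\|\le K\|\Lambda\|_{Z,W}. \tag{5}$$

In particular, $\Lambda_t'/t=\Theta+O(1/t)$ on every fixed polynomial.

Choose vector polynomials $f^1,\dots,f^r$ and $g^1,\dots,g^r$ such that $H=(\Theta[f^j,g^i])_{ij}$ is invertible. With the constant unit vectors $\mathbf e_1,\mathbf e_2$, the Ho–Kalman formulas

$$\hat T=H^{-1}(\Theta[zf^j,g^i])_{ij},\quad \hat B=H^{-1}(\Theta[\mathbf e_j,g^i])_{ij},\quad \hat C=(\Theta[f^j,\mathbf e_i])_{ij}$$

give a minimal realization of $\Theta$. Since $p\mathbf e_1$ lies in the right kernel and $q\mathbf e_1$ in the left kernel, it holds that $p(\hat T)\hat B\mathbf e_1=0$ and $\mathbf e_1^T\hat Cq(\hat T)=0$.

For large $t$, the same formulas give a realization $(T_t,B_t,C_t)=(\hat T,\hat B,\hat C)+O(1/t)$ of $\Lambda_t'/t$. The spectrum of $T_t$ stays in a compact subset of $\mathbb D$, so $\Lambda_t'$ has no term at $1$. For every $h\in\mathrm{Hol}(\mathbb D)$,

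$$(\Lambda_t')_{11}(pqh)=t\,\big(\mathbf e_1^TC_tq(T_t)\big)\,h(T_t)\,\big(p(T_t)B_t\mathbf e_1\big)=O(1/t).$$

If $f\in X_{Z'}$ and $g\in Y_{W'}$, then $pq$ divides $fg$. Consequently, $\Lambda(fg)=\lim_{t\to\infty}(\Lambda_t-\Lambda_t')_{11}(fg)$, and (5) gives the claim. ∎

For $a\in\mathbb D$, and also for $a=1$ if $d\ge1$, define

$$\eta_X(Z,a)=\max\{|(f/b_Z)(a)|:f\in X_Z,\ \|f\|_X\le1\},\qquad \eta_X(a)=\eta_X(\emptyset,a).$$

**Lemma 2.** *For all such $Z$ and $a$, it holds that $K^{-1}\eta_X(a)\le\eta_X(Z,a)\le K\eta_X(a)$. The same is true for $Y$.*

*Proof.* First, it is shown that

$$\lim_{n\to\infty}\eta_X(nZ,a)^{1/n}=1. \tag{6}$$

By the closed graph theorem, $H^\infty(R\mathbb D)$ embeds continuously into $X$ for each $R>1$. Letting $R\downarrow1$ gives $\limsup\|b_Z^n\|_X^{1/n}\le1$. Since $\eta_X(nZ,a)\ge1/\|b_Z^n\|_X$, the lower bound in (6) follows.

For $|a|<\rho<1$ with $\rho$ close to $1$, the maximum principle gives

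$$\eta_X(nZ,a)\le\max_{|z|=\rho}\eta_X(z)\Big(\min_{|z|=\rho}|b_Z(z)|\Big)^{-n}.$$

Letting $n\to\infty$ and then $\rho\uparrow1$ proves the upper bound. For $a=1$, it follows from $\eta_X(nZ,1)\le\eta_X(1)$.

Now apply Lemma 1 to $\Lambda(h)=h^{(k)}(a)$, where $k$ is the multiplicity of $a$ in $(n+1)Z$. It shows that the products

$$\eta_X((n+1)Z,a)\,\eta_Y(a)\quad\text{and}\quad\eta_X(nZ,a)\,\eta_Y(Z,a)$$

differ by at most a factor $K$. With $\varrho=\eta_Y(Z,a)/\eta_Y(a)$, all consecutive ratios of the sequence $\eta_X(nZ,a)$ therefore lie in $[\varrho/K,K\varrho]$. By (6), this interval contains $1$. This is the claim for $Y$, and the claim for $X$ follows by symmetry. ∎

### 3.3 Characterization for Descriptor Systems

**Theorem 2.** *Let $X$ and $Y$ be $d$-admissible.*

1. *If $d\ge2$, then $(X,Y)$ is not quasi-optimal.*
2. *If $d=1$, then $(X,Y)$ is quasi-optimal if and only if $X=\alpha^{-1}H^2\times\mathbb C$ and $Y=\beta^{-1}H^2\times\mathbb C$, with norms equivalent to*
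$$\big(\|\alpha f\|_2^2+\tau_X^2|f(1)|^2\big)^{1/2}\quad\text{and}\quad\big(\|\beta g\|_2^2+\tau_Y^2|g(1)|^2\big)^{1/2}, \tag{7}$$
*for some zero-free holomorphic $\alpha,\beta$ and some $\tau_X,\tau_Y>0$. For a $K$-optimal pair, the equivalence constants can be chosen polynomial in $K$.*

*Proof.* For part 1, let $\Lambda(h)=h(1)+\varepsilon h'(1)$ with $\varepsilon>0$. Then

$$\Lambda(fg)=\Lambda(f)\Lambda(g)-\varepsilon^2f'(1)g'(1),$$

so $\varsigma_2(\Lambda)=O(\varepsilon^2)$. A stable scalar system of order at most one has the form $h\mapsto\nu h(a)$ with $|a|\le1$. Testing (3) on $h=1$ and $h=z$ would give $\nu=1+O(\varepsilon^2)$ and $\nu a=1+\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$, this contradicts $|a|\le1$.

For part 2, let the pair be $K$-optimal and put $\tau_X=1/\eta_X(1)$. By Lemma 2, there are unit vectors $f_n\in X$ that vanish to order $n$ at $0$ and satisfy $f_n(1)\ge1/(K\tau_X)$. A weak accumulation point has holomorphic component zero. Hence $e=(0,1)$ belongs to $X$, and $\|e\|_X\le K\tau_X$.

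The projection $f\mapsto f-f(1)e$ onto $X^0=\{f\in X:f(1)=0\}$ therefore has norm at most $2K$. The space $X^0$ is $0$-admissible. The same construction gives $Y^0$.

The form of any $\Lambda\in\mathcal S_0$ factors through these projections. So its singular values for $(X,Y)$ are at most $4K^2$ times those for $(X^0,Y^0)$. Deleting the term at $1$ from an approximant neither raises its order nor changes its form on $X^0$ and $Y^0$. Thus $(X^0,Y^0)$ is $4K^3$-optimal, and Theorem 1 yields (7).

Conversely, write $\Lambda(h)=\Lambda_0(h)+2M_1h(1)$ with $\Lambda_0\in\mathcal S_0$. For the norms (7), the Hankel form is the orthogonal sum of the classical form of $\Lambda_0(\cdot/(\alpha\beta))$ and the matrix $2M_1/(\tau_X\tau_Y)$. Distribute the $r$ states according to the $r$ largest singular values of this sum. A Hankel-norm approximation of the first summand and a truncated singular value decomposition of $M_1$ then give (3) with $K=1$. Passing to equivalent norms only changes $K$. ∎

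In part 2, an improper system has a positive distance from the set of all proper stable systems. Hence, in no quasi-optimal norm does the singular perturbation $s/(1+\varepsilon s)$ converge to $s$.

## 4 Examples

By Theorem 1, a quasi-optimal pair with $d=0$ satisfies

$$\gamma^{-2}\|f\|_X\le\|\theta f\|_X\le\gamma^2\|f\|_X \tag{8}$$

for every inner function $\theta$, i.e., for every stable all-pass filter.

### 4.1 Sobolev Norms and Time Weights

Let $X$ correspond under (2) to the Sobolev space $\mathcal W_2^k(-\infty,0]$ with $k\ge1$. It is $d$-admissible for $d\le k$, but it belongs to no quasi-optimal pair. For $d=1$, it lacks the element $(0,1)$. For $d=0$, the derivative of the $n$-th Laguerre function has $\mathcal L_2$-norm $\sqrt{4n+1}$, which contradicts (8).

Next, let $d=0$ and $\|u\|^2=\int_0^\infty t^p|u(-t)|^2dt$ with $0<|p|<1$. Delaying a compactly supported signal by $t_0$ makes its norm behave like $t_0^{p/2}$. Since delays are inner functions, (8) fails again.

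### 4.2 Frequency-Weighted Gramians

For a scalar weight $w\ge0$ with $w,\log w\in L^1(\mathbb T)$, the controllability Gramian of Enns is

$$\int_{\mathbb T}w(\zeta)(\zeta I-\hat T)^{-1}\hat B\hat B^*(\zeta I-\hat T)^{-*}.$$

It belongs to the space $X=P_+L^2(1/w)$ with the quotient norm, where $P_+$ is the Riesz projection. This space contains $\omega\mathcal A$, where $\omega$ is outer with $|\omega|^2=w$.

Suppose that (8) holds and let $f\in X$. Then $z^nf=P_+F_n$ with $\|F_n\|_{L^2(1/w)}\le\gamma^2\|f\|_X$. A weak accumulation point of $\bar z^nF_n$ has the Fourier coefficients of $f$. Hence $P_+$ is bounded on $L^2(1/w)$. Conversely, this boundedness gives $X=\omega H^2$ with equivalent norms.

By the theorem of Hunt, Muckenhoupt and Wheeden [9], $P_+$ is bounded on $L^2(1/w)$ exactly if $w$ is an $A_2$ weight. So a pair of such Gramians is quasi-optimal if and only if both weights are in $A_2$. This excludes every rational filter with a zero on the imaginary axis or at infinity.

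### 4.3 Growth of the Loss

Let $X=Y$ have the orthogonal basis $z^n$ with $\|z^n\|^2=(n+1)^p$. The values $p=-1$ and $p=1$ give the Bergman and Dirichlet spaces. If $\Lambda(h)$ is the $r$-th Taylor coefficient and $i+j=r$, then

$$\|\Lambda\|_{i\{0\},j\{0\}}=\big((i+1)(j+1)\big)^{-p/2}.$$

The proof of Lemma 1 uses (3) only at the order $r$. Comparing $i=0$ with $i=r/2$ shows that the best constant in (3) at an even order $r$ is at least $(r/4)^{|p|/2}$.

## 5 Conclusion

The admissible Gramians whose singular values determine the optimal error up to a uniform factor have been classified. For proper systems, they are equivalent to classical Gramians with scalar analytic weights. A polynomial part can be included only if it has degree one, and then only as a separate block.

The results concern the norm induced by the Gramians and approximants of order at most $r$. They do not exclude bounds with additional states, with constants depending on $r$, or for proper single-input single-output systems alone. Signal spaces that are not admissible, such as those of time-limited Gramians, are not treated.

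## Appendix

The proof of Theorem 1 needs three more lemmas. Let $d=0$, let $(X,Y)$ be $K$-optimal, and put

$$\mu(a)=\eta_X(a)\sqrt{1-|a|^2}.$$

Everything shown for $X$ also holds for $Y$. The first lemma uses a change of density in the style of the factorization theorems of Nikishin and Maurey.

**Lemma 3.** *For each $a\in\mathbb D$, there is a zero-free $\psi\in H^2$ with $|\psi(a)|\mu(a)\ge1/(2K)$ and*

$$\|\psi f\|_2\le\|f\|_X\quad\text{for all }f\in X. \tag{9}$$

*Proof.* Let $\phi$ be an automorphism of $\mathbb D$ with $\phi(0)=a$. The map $f\mapsto\sqrt{\phi'}\,(f\circ\phi)$ is unitary on $H^2$. It preserves admissibility and the conclusion of Lemma 2, and it moves the value $\mu(a)$ to the origin. So we may assume $a=0$.

Fix $\rho<1$ and write $f_\rho(z)=f(\rho z)$. For $f\ne0$, let $Z$ be its zeros in $|z|<\rho$. Jensen's formula and Lemma 2 give

$$\int_{\mathbb T}\log|f_\rho|\le\log|(f/b_Z)(0)|\le\log\big(K\mu(0)\|f\|_X\big).$$

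Apply this to a finite sum $\sum_j\xi_jf_j$ with independent standard complex Gaussian $\xi_j$, and take expectations. Since $\mathbb E\log|\xi_1|^2=-0.577\ldots>-\log2$, it follows that

$$\int_{\mathbb T}\log\sum_j|(f_j)_\rho|^2\le\log\Big(2K^2\mu(0)^2\sum_j\|f_j\|_X^2\Big). \tag{10}$$

Let $X'\subset X$ be a finite-dimensional subspace containing $1$. The functions $\sum_j|(f_j)_\rho|^2$ with $f_j\in X'$ and $\sum_j\|f_j\|_X^2\le1$ form a compact convex set. On this set, the upper semicontinuous functional $w\mapsto\int\log w$ attains a finite maximum at some $w$. For a unit vector $f\in X'$ and $0<t<1$, maximality gives

$$\frac1t\int_{\mathbb T}\log\big(1-t+t|f_\rho|^2/w\big)\le0 .$$

Fatou's lemma for $t\downarrow0$ yields $\int|f_\rho|^2/w\le1$. Hence the outer function $\psi$ with $|\psi|^2=1/w$ satisfies $\|\psi f_\rho\|_2\le\|f\|_X$ on $X'$. By (10), it also satisfies $|\psi(0)|\mu(0)\ge1/(2K)$.

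The space $X$ is separable, since countably many evaluations separate its elements. Let $X'$ increase to a dense subspace while $\rho\uparrow1$. The functions $\psi$ are bounded in $H^2$ by $\|1\|_X$, so a subsequence converges locally uniformly. Its limit satisfies both inequalities and is zero-free by Hurwitz's theorem. ∎

The weight in Lemma 3 depends on $a$. The next lemma merges these weights into one, at the price of prescribing zeros. Let $\Pi_Nh$ denote the sum of the first $N$ terms of the Taylor series of $h$.

**Lemma 4.** *There is a zero-free holomorphic $\alpha$ with the following properties.*

1. *It holds that $1/(2K)\le|\alpha(a)|\mu(a)\le K$ on $\mathbb D$.*
2. *For each $a$, the function $\psi$ in Lemma 3 can be chosen with $|\psi|\le|\alpha|$ on $\mathbb D$.*
3. *For each $N$, there is a finite multiset $Z$ with $\|\Pi_N(\alpha f/b_Z)\|_2\le2\|f\|_X$ for all $f\in X_Z$.*

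*Proof.* For a finite Blaschke product $b$ and a holomorphic $\varphi$, consider the following subsets of $\mathrm{Hol}(\mathbb D)$:

$$\mathcal K_b=\{h:bh\in X,\ \|bh\|_X\le1\},\qquad\mathcal F_\varphi=\{h:\|\varphi h\|_2\le1\}.$$

If $\psi$ is zero-free and satisfies (9), then all $\mathcal K_b$ lie in the compact set $\mathcal F_\psi$.

Call $\varphi$ *attainable* if every open neighborhood of $\mathcal F_\varphi$ contains some $\mathcal K_b$. By compactness, this is equivalent to the existence of a sequence $(b_n)$ such that all accumulation points of all sequences $h_n\in\mathcal K_{b_n}$ lie in $\mathcal F_\varphi$. Every $\psi$ satisfying (9) is attainable, with $b=1$.

*Step 1: Limits and an upper bound.* A locally uniform limit of attainable functions $\varphi_n$ is attainable. To see this, choose $\mathcal K_{b_n}$ within distance $1/n$ of $\mathcal F_{\varphi_n}$ in a metric for $\mathrm{Hol}(\mathbb D)$.

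By Lemma 2, each $\mathcal K_b$ contains an $h$ with $|h(a)|\ge\eta_X(a)/K$. If $\varphi$ is attainable, then so does $\mathcal F_\varphi$. Since $|(\varphi h)(a)|\le(1-|a|^2)^{-1/2}$ on $\mathcal F_\varphi$, it follows that

$$|\varphi(a)|\mu(a)\le K. \tag{11}$$

*Step 2: Mixing two weights.* Let $\varphi,\psi\in H^2$ be zero-free with the same inner factor $S$. Suppose that $\varphi$ is attainable through $(b_n)$ and that $\psi$ satisfies (9). Let $\|\theta\|_\infty\le1$, and let $\chi$ be $S$ times an outer function, with

$$|\chi|^2=|\theta|^2|\varphi|^2+(1-|\theta|^2)|\psi|^2\quad\text{on }\mathbb T .$$

We show that $\chi$ is attainable. The functional $Q(h)=\int_{\mathbb T}(1-|\theta|^2)|\psi h|^2$ is lower semicontinuous on $\mathcal F_\psi$. Put

$$\mathcal K_b'=\{h\in\mathcal F_\psi:\ b\theta h\in X,\ \|b\theta h\|_X^2+Q(h)\le1\},$$

and let $\mathcal U$ be an open neighborhood of $\mathcal F_\chi$.

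Suppose that $h_n\in\mathcal K'_{b_n}$ and, along a subsequence, $h_n\to h$ and $\|b_n\theta h_n\|_X\to s$. Attainability of $\varphi$ and scaling give $\|\varphi\theta h\|_2\le s$. Thus $\int_{\mathbb T}|\chi h|^2\le s^2+Q(h)\le1$. The function $\chi h=(\chi/\psi)(\psi h)$ lies in the Smirnov class, so $h\in\mathcal F_\chi$. By compactness, $\mathcal K_b'\subset\mathcal U$ for some $b=b_n$, which is now fixed.

By Carathéodory's theorem, there are finite Blaschke products $\theta_j\to\theta$ locally uniformly. Suppose that $h_j\in\mathcal K_{b\theta_j}$ and, along a subsequence, $h_j\to h$. Then $f_j=b\theta_jh_j$ converges weakly in $X$ to $f=b\theta h$, and $\psi f_j$ converges weakly in $H^2$ to $\psi f$. Therefore,

$$\begin{aligned}1\ge\|f_j\|_X^2&=\|f\|_X^2+\|f_j-f\|_X^2+o(1)\\&\ge\|f\|_X^2+\|\psi f_j-\psi f\|_2^2+o(1)\\&=\|f\|_X^2+\|\psi h_j\|_2^2-\|\psi\theta h\|_2^2+o(1).\end{aligned}$$

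Since $\liminf\|\psi h_j\|_2\ge\|\psi h\|_2$, this gives $h\in\mathcal K_b'\subset\mathcal U$. By compactness, $\mathcal K_{b\theta_j}\subset\mathcal U$ for large $j$. So $\chi$ is attainable.

*Step 3: Construction of $\alpha$.* Let $(a_k)$ be dense in $\mathbb D$, with corresponding functions $\psi_k$ from Lemma 3. Let $S$ be the greatest common divisor of their singular inner factors. By (9), each $f\in X$ is in the Nevanlinna class, and its singular denominator divides all these factors and hence $S$. The inner factor of each $\psi_k$ may therefore be replaced by $S$. This preserves (9) and does not decrease $|\psi_k|$.

Let $\varphi_k$ be $S$ times an outer function with boundary modulus $\max_{i\le k}|\psi_i|$. Then $\varphi_1$ is attainable. If $\varphi_k$ is attainable, apply Step 2 to $\varphi_k$ and $\psi_{k+1}$. Take $\theta$ outer, with modulus $1$ where $|\varphi_k|\ge|\psi_{k+1}|$ and modulus $\varepsilon$ elsewhere. Letting $\varepsilon\downarrow0$ and using Step 1 shows that $\varphi_{k+1}$ is attainable.

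By (11), a subsequence of $(\varphi_k)$ converges to an attainable function $\alpha$. It satisfies $|\alpha|\ge|\psi_k|$ for all $k$ and is thus zero-free. The function $\mu$ is continuous, so part 2 extends from the points $a_k$ to all $a$ by normality and Hurwitz's theorem. Part 1 follows from part 2 and (11). Part 3 is attainability for the neighborhood $\{h:\|\Pi_N(\alpha h)\|_2<2\}$. ∎

Let $\beta$ be the corresponding function for $Y$. From now on, $X$ and $Y$ are replaced by $\alpha X$ and $\beta Y$, with the transported norms. This preserves (3) and the conclusions of Lemmas 1 and 2. The inclusion $\mathcal A\subset X$ is not used again. With $\delta=1/(2K^2)$, both spaces now have the following properties.

* **(a)** It holds that $\eta_X(a)^2\le K^2/(1-|a|^2)$.
* **(b)** For all $Z$ and $a$, there is a unit vector $b_Zh\in X$ with $h$ holomorphic and $h(a)\ge\delta(1-|a|^2)^{-1/2}$.
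* **(c)** For each $a$, there is a zero-free $\psi$ satisfying (9), $\|\psi\|_\infty\le1$ and $|\psi(a)|\ge\delta$.
* **(d)** For each $N$, there is a $Z$ with $\|\Pi_N(f/b_Z)\|_2\le2\|f\|_X$ on $X_Z$.

The last part of the next proof is a form of the similarity criterion for contractions due to Sz.-Nagy and Foiaş and to Kwon and Treil; see [10].

**Lemma 5.** *Every scalar $\Lambda\in\mathcal S_0$ satisfies $\|\Lambda\|_H\le\gamma_1\|\Lambda\|$, with $\gamma_1=cK^{32}$.*

*Proof.* Let $\|\Lambda\|=1$ and fix $a\in\mathbb D$. Let $\omega$ be the product of the functions in (c) for $X$ and $Y$. The set

$$\mathcal C=\{h\in\mathrm{Hol}(\mathbb D):\|\omega h\|_1\le1,\ (1-|a|^2)h(a)\in[\delta^2,\infty)\}$$

is compact and convex. By (b), for every finite Blaschke product $b$ there is an $h\in\mathcal C$ such that $bh$ is a product of unit vectors of $X$ and $Y$. In particular, $|\Lambda(bh)|\le1$. By Carathéodory's theorem and compactness, for every $\theta$ in the unit ball of $H^\infty$ there is an $h\in\mathcal C$ with $|\Lambda(\theta h)|\le1$.

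The function $\mathrm{Re}\,\Lambda(\theta h)$ is real bilinear and depends on finitely many derivatives of $\theta$ and $h$. The minimax theorem therefore gives a single $h\in\mathcal C$ that works for all $\theta$. Then $F=\omega h$ satisfies

$$\|F\|_1\le1,\qquad(1-|a|^2)|F(a)|\ge\delta^4,\qquad|\Lambda(\theta F)|\le\|\theta\|_\infty\quad(\theta\in H^\infty).$$

By Cauchy's formula, $\theta\mapsto\Lambda(\theta F)$ is integration against an $L^1$ function. Since $H^\infty=(L^1/H_0^1)^*$, it can be written as $\Lambda(\theta F)=\int_{\mathbb T}\theta v$ with $\int_{\mathbb T}|v|\le2$.

Let $\kappa(z)=\sqrt{1-|a|^2}/(1-\bar az)$, and let $O$ be outer with

$$|O|=\frac{|\kappa|^2}{|\kappa|^2+|F|+|v|}\quad\text{on }\mathbb T .$$

As $|\kappa|^2$ is the Poisson kernel at $a$, Jensen's inequality gives $|O(a)|\ge1/4$. Put $f_a=OF/\kappa$. On $\mathbb T$, both $|f_a|$ and $|Ov/\kappa|$ are at most $|\kappa|$. Hence, for all polynomials $g$,

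$$\|f_a\|_2\le1,\qquad|\Lambda(f_ag)|=\Big|\int_{\mathbb T}\frac{Ov}{\kappa}\,g\Big|\le\|g\|_2,\qquad|f_a(a)|\ge\frac{\delta^4}{4\sqrt{1-|a|^2}}. \tag{12}$$

Now equip $H^2$ with the Hilbert norm

$$\|f\|_\Lambda^2=\|f\|_2^2+\sup_{\|g\|_2\le1}|\Lambda(fg)|^2,$$

and let $k$ be its reproducing kernel. Multiplication by $z$ is contractive in this norm, so $(1-z\bar w)k(z,w)$ is a positive semidefinite kernel. Thus

$$k(z,w)=\frac{\sum_j\varphi_j(z)\overline{\varphi_j(w)}}{1-z\bar w}$$

with holomorphic $\varphi_j$, and consequently $\|\sum_j\varphi_jg_j\|_\Lambda^2\le\sum_j\|g_j\|_2^2$ for $g_j\in H^2$.

From (12) and $\|\cdot\|_\Lambda\ge\|\cdot\|_2$, it follows that $\delta^8/32\le\sum_j|\varphi_j|^2\le1$ on $\mathbb D$. With the functions $\xi_j$ from the corona theorem, $f=\sum_j\varphi_j(\xi_jf)$ gives $\|f\|_\Lambda\le c\,\delta^{-16}\|f\|_2$. This proves the claim. ∎

*Proof of Theorem 1.* "⇒": It remains to show that the normalized spaces equal $H^2$ with equivalent norms. Subscripts $j$ now denote Taylor coefficients.

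*The inclusion $H^2\subset Y$.* The system $\Lambda_N(h)=h_{N-1}$ has order $N$, and its $N$ classical Hankel singular values equal $1$. Its Hankel-norm distance from the systems of lower order is therefore at least $1$. Lemma 5 and (3) give

$$\varsigma_N(\Lambda_N)\ge1/(K\gamma_1). \tag{13}$$

For a polynomial $p$, let $\|p\|_{X^*}$ be the norm of $f\mapsto\sum_jp_jf_j$ on $X$, and define $\|p\|_{Y^*}$ likewise. Let $p\ne0$ have degree less than $n$, and put $q=\sum_j\bar p_{n-1-j}z^j$. For $N\ge n$, the polynomial $f=\sum_jp_{N-1-j}z^j$ satisfies $\Lambda_N(fg)=\sum_jp_jg_j$.

The form of $\Lambda_N$ is nondegenerate on the $N$-dimensional quotients $X/X_{N\{0\}}$ and $Y/Y_{N\{0\}}$. Pairing with $z^{N-n}q$ shows that the class with the Taylor coefficients of $f$ has norm at least $\|p\|_2^2/\|z^{N-n}q\|_{X^*}$ in the first quotient. Hence (13) implies

$$\|p\|_2^2\le K\gamma_1\,\|p\|_{Y^*}\,\|z^{N-n}q\|_{X^*}. \tag{14}$$

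Let $(e_i)$ be an orthonormal basis of $X$, so that $\sum_i|e_i(z)|^2=\eta_X(z)^2$. Apply Parseval's identity on $|z|=\rho$ to $q(1/z)e_i(z)$, drop the negative powers, and sum over $i$. With (a), this gives

$$\sum_{k\ge0}\rho^{2k}\|z^kq\|_{X^*}^2\le\frac{K^2}{1-\rho^2}\int_{\mathbb T}\big|q\big(1/(\rho\zeta)\big)\big|^2 .$$

Letting $\rho\uparrow1$ shows $\liminf_k\|z^kq\|_{X^*}\le K\|p\|_2$. By (14), it holds that $\|p\|_2\le\gamma_2\|p\|_{Y^*}$ with $\gamma_2=K^2\gamma_1$.

For $g\in H^2$, the functional $p\mapsto\sum_jp_jg_j$ thus extends to $Y^*$ with norm at most $\gamma_2\|g\|_2$. It is represented by an element of $Y$ with the Taylor coefficients of $g$. Together with the symmetric argument, this proves $H^2\subset X\cap Y$ and

$$\|g\|_X\le\gamma_2\|g\|_2,\qquad\|g\|_Y\le\gamma_2\|g\|_2. \tag{15}$$

*The inclusion $Y\subset H^2$.* Fix $N$, and choose $Z$ for $X$ and $W$ for $Y$ as in (d). Let $\Lambda(h)$ be the sum of the residues of $h/(z^Nb_Zb_W)$ in $\mathbb D$. Then $\Lambda(b_Zb_Wh)=\Lambda_N(h)$, so (d) gives $\|\Lambda\|_{Z,W}\le4$. Lemma 1 yields $\|\Lambda\|_{Z+W,\emptyset}\le4K$. For $f\in H^2$ and $g\in Y$, it follows with (15) that

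$$|\Lambda_N(fg)|\le4K\|b_Zb_Wf\|_X\|g\|_Y\le4K\gamma_2\|f\|_2\|g\|_Y .$$

Therefore, $\|\Pi_Ng\|_2\le4K\gamma_2\|g\|_Y$ for every $N$. The same holds for $X$. Undoing the normalization gives (4) with $\gamma=4K\gamma_2\le cK^{35}$.

"⇐": The map $\Lambda\mapsto\Lambda(\cdot/(\alpha\beta))$ is a linear order-preserving bijection of $\mathcal S_0$. By (4), the singular values of $\Lambda$ agree up to a factor $\gamma^2$ with the classical Hankel singular values of its image. Pulling back an optimal Hankel-norm approximation of the image gives (3) with $K=\gamma^4$. ∎
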